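# Best-in-class Maximization of Linear-fractional Utility for Log-concave Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The F$_\beta$-measure and the Jaccard index are standard scores for classifiers on imbalanced data. Calibration results for these linear-fractional metrics concern all measurable functions, whereas algorithms run on a restricted model, often a linear one. In this paper, we ask how close a polynomial-time learner can come to the *best linear classifier* when the two class-conditional distributions are log-concave and otherwise unknown. The key is a sharp inequality: if a hyperplane splits a log-concave distribution into masses $v$ and $1-v$, then every halfspace containing the centroid of the section has mass at least $v(1-v)$. It yields a tractable surrogate utility and an algorithm that never estimates class probabilities. If the best linear Jaccard index is $\mathcal U^\dagger$, the regret is $O((1-\mathcal U^\dagger)^2)+\varepsilon$. If each class is centrally symmetric and $\mathcal U^\dagger>1/2$, the regret is $\varepsilon$. Under a standard lattice assumption, neither the exponent $2$ nor the threshold $1/2$ can be improved.

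## 1 Introduction

When one class is rare, accuracy says little about a binary classifier. The F$_\beta$-measure and the Jaccard index are used instead. Both are ratios of affine functions of the confusion matrix, so neither is an average of per-example losses.

Koyejo et al. (2014) gave two consistent approaches to such *linear-fractional metrics*. One thresholds an estimate of the class-posterior probability, and the other solves a family of cost-sensitive problems. Bao and Sugiyama (2020) asked for a method that is consistent, is computationally efficient, and avoids estimating the posterior. They proposed to maximize a lower bound of the metric built from a convex loss. Their calibration analysis is over all measurable functions, while their estimator is analyzed in a linear model. The resulting classifier is therefore not guaranteed to be close to the best linear one. Mao et al. (2025) stress the importance of this comparison, since the best linear classifier for the F$_\beta$-measure can point in a quite different direction from the one found by standard training.

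Without distributional assumptions, competing with the best linear classifier is believed to be intractable even for accuracy (Daniely, 2016). Our goal is to determine what is possible when each class is log-concave. This family is nonparametric and permits arbitrary overlap, imbalance and conditioning. Its Bayes classifiers are generally not linear.

**Contributions:**

(i) *Calibration within the linear model* (Sec. 4): We prove a sharp, dimension-free bound on the depth of section centroids. It gives a quasi-convex upper bound on each error rate $r$ that is at most $r+O(r^2)$.

(ii) *Efficient optimization* (Secs. 3 and 5): A cutting-plane method turns this bound into a learner for any metric that is monotone in the two error rates. For the Jaccard index it has the regret stated in the abstract and uses $\widetilde O(d/(\pi\varepsilon^3))$ examples, where $\pi$ is the class prior. A variant tolerates contamination.

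(iii) *Matching hardness* (Sec. 6): If continuous LWE is hard, the exponent $2$ and the threshold $1/2$ are optimal, even for learners that output nonlinear classifiers.

## 2 Preliminaries

Let $(X,Y)$ take values in $\mathbb R^d\times\{\pm1\}$. Write $\mu_y$ for the law of $X$ given $Y=y$, and $\eta$ for the class-posterior probability. We take $\pi\doteq\mathbb P(Y=+1)$ as known. The linear model $\mathcal F$ consists of the functions $f_\theta(x)=\theta^\top\tilde x$, where $\tilde x\doteq(x,1)$. A classifier $f$ predicts $+1$ where $f>0$. Running times count arithmetic operations, and $\widetilde O$ hides polylogarithmic factors in all parameters.

**Definition 1 (Error rates and utility).** The error rate $r_y(f)$ is the $\mu_y$-probability that $f$ does not predict $y$. A utility is a function $\mathcal U(f)=\Psi(r_+(f),r_-(f))$ with $\Psi$ non-increasing in each argument. We write $\mathcal U^\dagger\doteq\sup_{f\in\mathcal F}\mathcal U(f)$.

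Accuracy and the usual linear-fractional metrics have this form. Our main example is
$$\mathcal U(f)=\frac{1-r_+(f)}{1+\kappa\, r_-(f)}.\tag{1}$$
For $\kappa=(1-\pi)/\pi$ this is the Jaccard index. For $\kappa=(1-\pi)/(\beta^2\pi)$, the F$_\beta$-measure equals $(1+\beta^2)\,\mathcal U/(\beta^2+\mathcal U)$, an increasing bi-Lipschitz function of $\mathcal U$. Results for (1) thus cover both metrics. We fix $\beta$ and assume $\kappa\ge2$, which means $\pi\le1/3$ when $\beta=1$.

**Definition 2 (Log-concavity and depth).** A distribution $\mu$ is *log-concave* if it has a density whose logarithm is concave. It is *symmetric* if it is invariant under reflection through some point. The *depth* of a point $c$ is the infimum of $\mu(H)$ over closed halfspaces $H\ni c$.

Gaussians and uniform distributions on convex bodies are log-concave. Log-concavity is preserved by taking marginals and by conditioning on convex sets.

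**Traditional Convex Surrogates:** The usual convex bound on $r_y(f)$ is the hinge risk $\mathbb E_{\mu_y}(1-s\,yf)_+$, with a free scale $s>0$. It can lose a constant factor however small the error rate is. If $\mu_y(-yf>t)=\min\{1,re^{-t}\}$ with $r\le1/e$, its minimum over $s$ is $er$. We now construct a tighter bound.

## 3 Surrogate Utility and Optimization

Our surrogate asks the classifier to be correct on certain averages of examples. In this section, $\mu_\pm$ need only have densities and finite means.

### 3.1 Lower Bounding Utility by Centroids

**Definition 3 (Slab).** For $u\in(0,\frac12)$, a *$u$-slab* of $\mu$ is a set $S=\{z_2<Z\le z_1\}$, where $Z$ is a non-constant affine function and
$$u\le\mu(Z>z_1)<\mu(Z>z_2)\le\tfrac12 .$$
Its centroid is $c_S\doteq\mathbb E_\mu[X\mid X\in S]$.

Define the surrogate error rates and the surrogate utility by
$$\bar r_y(f)\doteq\inf\{u\in(0,\tfrac12)\mid yf(c_S)\ge0\text{ for every $u$-slab $S$ of }\mu_y\},\qquad \bar{\mathcal U}\doteq\Psi(\bar r_+,\bar r_-),$$
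with $\inf\emptyset=1$.

**Lemma 4.** *Each $\bar r_y$ is quasi-convex on $\mathcal F$. For non-constant $f\in\mathcal F$, we have $r_y(f)\le\bar r_y(f)$, and hence $\bar{\mathcal U}(f)\le\mathcal U(f)$.*

*Proof.* For each $u$, the constraints in the definition cut out a convex cone, and these cones increase with $u$. This gives quasi-convexity. If $r_y(f)>u$, take $Z=-yf$. Then some $u$-slab lies inside $\{Z>0\}$, and its centroid violates a constraint. ∎

### 3.2 Tractability of the Surrogate

There are only two rates, so we can search over a grid of target levels $(u_+,u_-)$. Each pair defines a linear feasibility problem in $\theta$. It has infinitely many constraints, but the proof of Lemma 4 exhibits a violated one whenever $r_y(f_\theta)>u_y$.

We use the cutting-plane method of Vaidya (1996) in the following form. Given $R>\rho>0$, it proposes points $\theta_t\in\mathbb R^{d+1}$ in polynomial time and receives a nonzero *cut* $a_t$ after each. After $O(d\log(dR/\rho))$ rounds, the set
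$$\{\theta\mid\|\theta\|\le R,\ a_t^\top(\theta-\theta_t)\ge0\text{ for all }t\}$$
contains no ball of radius $\rho$.

### 3.3 Centroid Estimator

We estimate the violated constraint by averaging examples whose scores lie between two empirical quantiles.

> **Algorithm 1: Centroid Cuts**
>
> **Input:** levels $u_\pm$, widths $\tau_\pm$, number of rounds $T$.
>
> Draw a pilot sample from both classes and let $M\doteq\sum\tilde x\tilde x^\top$. Start the cutting-plane method in the norm $\|\theta\|_M=(\theta^\top M\theta)^{1/2}$. For each of its first $T$ proposals $\theta$:
>
> 1. For each $y$, put $Z=-yf_\theta$. On fresh examples of class $y$, find the values $z_1,z_2$ of $Z$ exceeded by fractions $u_y+\tau_y/2$ and $u_y+5\tau_y/2$. Class $y$ *passes* if $z_2<0$.
> 2. If both classes pass, **return** $f_\theta$ with the *certificate* $(u_++3\tau_+,\,u_-+3\tau_-)$.
> 3. Otherwise take a class $y$ that failed. Let $\bar x$ be the average of fresh examples of that class lying in $\{z_2<Z\le z_1\}$. Supply the cut $y(\bar x,1)$.

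If $f_\theta$ is constant, class $y$ passes when $Z<0$. If it fails, its slab is formed with the first coordinate in place of $Z$. A run with no return after $T$ rounds outputs nothing.

The full procedure takes widths $\tau_\pm$ and an integer $N\ge1$. It runs Algorithm 1 for all levels $u_y=j_y\tau_y$ with $1\le j_y\le2N+7$ and $u_y+3\tau_y\le\frac12$. All runs share the same batches of examples. The output is the list of returned classifiers. Given a metric, we select the entry whose certificate maximizes $\Psi$.

## 4 Calibration Analysis: Bridging Centroids and Error Rates

We now bound the slack in Lemma 4. This amounts to asking how small a halfspace can be if it contains a slab centroid. The proofs for this section are in App. A.

**Theorem 5 (Depth of section centroids).** *Let $\mu$ be log-concave on $\mathbb R^d$, let $Z$ be affine and non-constant, and suppose $v\doteq\mu(Z>z)\in(0,1)$. Then $\mathbb E_\mu[X\mid Z=z]$ has depth at least $v(1-v)$. For every $v$, equality is attained by a uniform distribution on a triangle.*

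The depth is always at most $\min\{v,1-v\}$. So for small $v$, the hyperplane is an almost minimal cut through its own centroid, in every dimension. For symmetric distributions it is exactly minimal, by a classical theorem on floating bodies (Meyer and Reisner, 1991; Bobkov, 2010).

To treat the two cases together, define a function $D_y$ on $[0,\frac12]$ and its inverse $\psi_y$:

| class $\mu_y$ | $D_y(u)$ | $\psi_y(r)$ |
|---|---|---|
| symmetric | $u$ | $r$ |
| not symmetric | $u(1-u)$ | $\frac12(1-\sqrt{1-4r})=r+r^2+O(r^3)$ |

**Theorem 6 (Calibration within the linear model).** *Let $\mu_y$ be log-concave. The centroid of every $u$-slab of $\mu_y$ has depth at least $D_y(u)$. Consequently, every non-constant $f\in\mathcal F$ with $r_y(f)<D_y(\frac12)$ satisfies*
$$r_y(f)\le\bar r_y(f)\le\psi_y(r_y(f)).$$

**Remark:** By Lemma 4 and Theorem 6, the 0/1 error rate of a log-concave class is almost quasi-convex. If any number of non-constant linear classifiers have rates at most $r<1/4$, each of their non-constant convex combinations has rate at most $r+r^2+O(r^3)$. Equivalently, a linear chance constraint with log-concave coefficients is convex up to a second-order change in its level.

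## 5 Consistency Analysis: Bridging Finite Samples and the Best Linear Classifier

Theorem 6 says that a good classifier is correct on every exact slab centroid at a suitable level. We show that it is also correct on the estimated ones. Each estimate needs to be accurate only in the direction of that one classifier, so the cost of a round has no polynomial factor in $d$. The proofs are in Apps. B and C.

**Theorem 7 (Error rates).** *Let $\mu_\pm$ be log-concave, $\tau_\pm\in(0,\frac1{200}]$, and $\delta\in(0,1)$. The procedure of Sec. 3.3 uses $\widetilde O(dN^2/\tau_y)$ examples of class $y$ and time polynomial in $d,N,1/\tau_\pm,\log(1/\delta)$. With probability at least $1-\delta$, the following hold.*

*(a) The error rates of every listed classifier are bounded by its certificate.*

*(b) Let $f\in\mathcal F$ satisfy, for both $y$,*
$$r_y(f)\le N\tau_y\qquad\text{and}\qquad r_y(f)\le\begin{cases}\frac12-6\tau_y&\text{if $\mu_y$ is symmetric,}\\ \frac15&\text{otherwise.}\end{cases}$$
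*Then some listed certificate is at most $\psi_y(r_y(f))+10\tau_y$ in both coordinates.*

The algorithm does not need to know whether a class is symmetric. There is no dependence on margins, norms or condition numbers, and one list serves all metrics at once.

**Accuracy:** For balanced classes with best linear error $\mathrm{OPT}\le1/10$, Theorem 7 gives error $\mathrm{OPT}+4\,\mathrm{OPT}^2+\varepsilon$ in time $\mathrm{poly}(d,1/\varepsilon)$.

**F$_\beta$-measure and Jaccard Index:** For the utility (1) we obtain our main learning result.

**Theorem 8 (Best-in-class utility).** *Let $\mu_\pm$ be log-concave, $\kappa\ge2$, and $\varepsilon\in(0,\frac12)$. From $\widetilde O(d/(\pi\varepsilon^3))$ examples, in time $\mathrm{poly}(d,1/\pi,1/\varepsilon,\log(1/\delta))$, one can find $\hat f\in\mathcal F$ such that, with probability at least $1-\delta$:*

*(i) if $\mathcal U^\dagger\ge\frac45$, then $\mathcal U(\hat f)\ge\mathcal U^\dagger-2(1-\mathcal U^\dagger)^2-\varepsilon$;*

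*(ii) if both classes are symmetric and $\mathcal U^\dagger\ge\frac12+\varepsilon$, then $\mathcal U(\hat f)\ge\mathcal U^\dagger-\varepsilon$;*

*(iii) if $\mu_+$ is symmetric, $\kappa\ge5$ and $\mathcal U^\dagger\ge\frac12+\varepsilon$, then $\mathcal U(\hat f)\ge\mathcal U^\dagger-\frac1{2\kappa}-\varepsilon$.*

For $\mathcal U^\dagger<4/5$, a regret of $20(1-\mathcal U^\dagger)^2$ holds trivially. The threshold $1/2$ corresponds to an F$_1$-measure of $2/3$. By part (iii), asymmetry of the majority class costs only $O(\pi)$.

**Contamination:** Exact log-concavity is not required.

**Theorem 9 (Robustness).** *There is an absolute constant $C$ with the following property. Suppose the examples of class $y$ come from an arbitrary law within total variation distance $\zeta_y$ of a log-concave $\mu_y$, and*
$$\tau_y\ge C\zeta_y\big(\log(2d)+N^2\log^2(4N)\big).$$
*Then a modified procedure satisfies (a) and (b) of Theorem 7, with rates measured under $\mu_\pm$. Its time and sample size are polynomial in $d,N,1/\tau_\pm,1/\delta$.*

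For example, label a log-concave marginal by an affine halfspace and corrupt the joint law by $\zeta$ in total variation. The clean classes are log-concave and linearly separable. Take $N=1$ and $\tau_y$ of order $(\zeta\log(2d)+\varepsilon)/\mathbb P(Y=y)$. This gives a linear classifier with error $O(\zeta\log(2d)+\varepsilon)$. If some $\tau_y$ exceeds $1/200$, a constant classifier already achieves this error.

## 6 Hardness Analysis: Limits of Efficient Maximization

We show that the restrictions in Theorem 8 (i) and (ii) apply to every efficient learner.

**Assumption (Continuous LWE).** Consider independent pairs $(s,A)$, where $s\sim\mathcal N(0,I_d)$ and $A$ lies on the complex unit circle. In the *null* case, $A$ is uniform and independent of $s$. In the *planted* case,
$$A=\exp\big(\mathrm i(6\sqrt d\,\nu^\top s+E)\big),$$
where $E\sim\mathcal N(0,1)$ is fresh noise and $\nu$ is a hidden uniformly random unit vector. We assume that no polynomial-time algorithm distinguishes the two cases with constant advantage.

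Bruna et al. (2021) show that a distinguisher would give a polynomial-time quantum algorithm approximating worst-case lattice problems within polynomial factors.

**Theorem 10 (Optimality).** *Assume continuous LWE is hard. Fix $\kappa\ge2$ and the utility (1). No learner running in time $\mathrm{poly}(d,1/\varepsilon)$ has either of the following guarantees with probability $2/3$, even if it may output any efficiently computable classifier.*

*(i) For some fixed $C,\xi>0$: $\ \mathcal U(\hat f)\ge\mathcal U^\dagger-C(1-\mathcal U^\dagger)^{2+\xi}-\varepsilon$ for all log-concave classes with $\mathcal U^\dagger\ge\frac45$.*

*(ii) For some fixed $J_0<\frac12$: $\ \mathcal U(\hat f)\ge\mathcal U^\dagger-\varepsilon$ for all symmetric log-concave classes with $\mathcal U^\dagger\ge J_0$.*

The proof is in App. D. It builds a strip of width $h$ on which both predictions are equally good, and hides a ripple in the positive density there. Log-concavity leaves enough room for the ripple to be worth $h^2/\mathrm{poly}(d)$ in utility.

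## 7 Related Work

We compare our results with three lines of research.

*(i) Linear-fractional metrics:* Guarantees for plug-in rules depend on the error in estimating $\eta$ (Koyejo et al., 2014; Narasimhan et al., 2014; Kotłowski et al., 2026). Cost-sensitive reductions are best-in-class if the weighted 0/1 problems are solved exactly (Parambath et al., 2014), which is intractable in general. Mao et al. (2025) give hypothesis-dependent bounds for surrogates of those problems. Their bounds contain minimizability gaps, which need not vanish in the linear model. We take the idea of maximizing a tractable lower bound from Bao and Sugiyama (2020).

*(ii) Agnostic learning of halfspaces:* With a log-concave marginal and arbitrary labels, error $\mathrm{OPT}+\varepsilon$ is attainable in polynomial time for each fixed $\varepsilon$ (Kalai et al., 2008). Error $O(\mathrm{OPT})+\varepsilon$ is attainable in fully polynomial time for origin-centered halfspaces (Awasthi et al., 2017). Diakonikolas et al. (2018) and Zheng (2026) treat affine halfspaces. That model and ours are incomparable, although Theorem 9 covers it up to a factor $O(\log d)$. Diakonikolas et al. (2023) used continuous LWE to prove hardness under Gaussian marginals. Our reduction must also keep each class log-concave.

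*(iii) Floating bodies and chance constraints:* Optimal linear rules for two Gaussian classes go back to Anderson and Bahadur (1962). Convexity of quantiles under symmetric log-concave laws is due to Meyer and Reisner (1991), independently to Ball, and in its general form to Bobkov (2010). Lagoa et al. (2005) applied it to chance constraints, and Anderson and Rademacher (2020) used it to compute floating bodies from samples. The geometry behind Theorem 8 (ii) is thus classical. Without symmetry, the standard convex approximation is the hinge-type bound of Sec. 2 (Nemirovski and Shapiro, 2006).

**Remark:** To our knowledge, Theorem 5 in this generality, the resulting second-order guarantee, and the two matching lower bounds are new. The proof of Theorem 5 relies on the convex bodies of Ball (1988). Averaging mistakes to obtain a reliable counterexample appears in Bylander (1994) and Blum et al. (1998). Using a cutting-plane method as a mistake-bounded learner is due to Maass and Turán (1994).

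## 8 Conclusion

For log-concave classes, linear-fractional metrics can be maximized within the linear model in polynomial time, without estimating $\eta$, up to a regret quadratic in the optimal loss. For symmetric classes the regret vanishes above Jaccard index $1/2$. Both the exponent and the threshold are optimal under continuous LWE. We have not determined the optimal dependence of the sample size on $\varepsilon$. Theorem 7 also gives no guarantee for an asymmetric class whose error rate exceeds $1/5$.

## References

- Anderson, J. and Rademacher, L. (2020). Efficiency of the floating body as a robust measure of dispersion. *SODA*.
- Anderson, T. W. and Bahadur, R. R. (1962). Classification into two multivariate normal distributions with different covariance matrices. *Ann. Math. Statist.*
- Awasthi, P., Balcan, M.-F., and Long, P. (2017). The power of localization for efficiently learning linear separators with noise. *J. ACM*.
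- Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.*
- Bao, H. and Sugiyama, M. (2020). Calibrated surrogate maximization of linear-fractional utility in binary classification. *AISTATS*.
- Blum, A., Frieze, A., Kannan, R., and Vempala, S. (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*.
- Bobkov, S. (2010). Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields*.
- Brazitikos, S., Giannopoulos, A., Valettas, P., and Vritsiou, B.-H. (2014). *Geometry of Isotropic Convex Bodies*. AMS.
- Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021). Continuous LWE. *STOC*.
- Bylander, T. (1994). Learning linear threshold functions in the presence of classification noise. *COLT*.
- Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.
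- Diakonikolas, I., Kane, D., and Ren, L. (2023). Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*.
- Diakonikolas, I., Kane, D., and Stewart, A. (2018). Learning geometric concepts with nasty noise. *STOC*.
- Kalai, A., Klivans, A., Mansour, Y., and Servedio, R. (2008). Agnostically learning halfspaces. *SIAM J. Comput.*
- Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.
- Kothari, P., Steinhardt, J., and Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. *STOC*.
- Kotłowski, W., Wydmuch, M., and Dembczyński, K. (2026). Online maximization of non-decomposable test and population utilities. arXiv:2612.26310.
- Koyejo, O., Natarajan, N., Ravikumar, P., and Dhillon, I. (2014). Consistent binary classification with generalized performance metrics. *NeurIPS*.
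- Lagoa, C., Li, X., and Sznaier, M. (2005). Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM J. Optim.*
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*.
- Maass, W. and Turán, G. (1994). How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*.
- Mao, A., Mohri, M., and Zhong, Y. (2025). Principled algorithms for optimizing generalized metrics in binary classification. *ICML*.
- Meyer, M. and Reisner, S. (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata*.
- Narasimhan, H., Vaish, R., and Agarwal, S. (2014). On the statistical consistency of plug-in classifiers for non-decomposable performance measures. *NeurIPS*.
- Nemirovski, A. and Shapiro, A. (2006). Convex approximations of chance constrained programs. *SIAM J. Optim.*
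- Parambath, S. P., Usunier, N., and Grandvalet, Y. (2014). Optimizing F-measures by cost-sensitive classification. *NeurIPS*.
- Vaidya, P. (1996). A new algorithm for minimizing convex functions over convex sets. *Math. Program.*
- Zheng, Z. (2026). Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.

## A Calibration Analysis and Deferred Proofs from Section 4

### A.1 Proof of Theorem 5

Let $c=\mathbb E[X\mid Z=z]$, and let $W$ be a non-constant affine function with $W(c)=0$. We must show $\mu(W\ge0)\ge v(1-v)$. If $W$ is a multiple of $Z-z$, this mass is $v$ or $1-v$.

Otherwise, $(W,Z-z)$ has a log-concave density $g(s,t)$ on $\mathbb R^2$, and
$$\int s\,g(s,0)\,ds=0.\tag{2}$$
Since $0<v<1$, the line $t=0$ meets the interior of the support of $g$. By (2), the origin lies in that interior.

**Reduction to a convex body.** Ball's theorem implies that, for an integrable log-concave $g$ with $g(0)>0$, the star-shaped set $K$ with radial function
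$$\varrho(e)=\Big(2\int_0^\infty r\,g(re)\,dr\Big)^{1/2}$$
is convex (Ball, 1988; Brazitikos et al., 2014, Sec. 2.5). No symmetry is needed.

In polar coordinates, the area of $K$ inside any cone with apex $0$ equals the integral of $g$ over that cone. Thus $K$ has area $1$ and contains $0$ in its interior. We take it closed.

Equation (2) says that $\varrho(1,0)=\varrho(-1,0)$. After an area-preserving rescaling of the axes, the boundary of $K$ meets the axes at $(\pm1,0)$, $(0,p)$ and $(0,-q)$, with $p,q>0$. Let $A_1,\dots,A_4$ be the areas of $K$ in the four quadrants, counterclockwise from $\{s>0,t>0\}$. Then
$$v=A_1+A_2,\qquad1-v=A_3+A_4,\qquad\mu(W\ge0)=A_1+A_4.$$

**The planar inequality.** By convexity, $A_1\ge p/2$ and $A_4\ge q/2$. A supporting line at $(-1,0)$ gives $K\subset\{s\ge-1+\lambda t\}$ for some $\lambda\in\mathbb R$.

If $(s,t)\in K$ is in the second quadrant, the segment from it to $(1,0)$ crosses the vertical axis at height $t/(1-s)$. Hence $t\le p(1-s)$. So the second-quadrant part of $K$ and the triangle with vertices $(0,0),(1,0),(0,p)$ both lie in
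$$\{t\ge0,\ \ t\le p(1-s),\ \ s\ge-1+\lambda t\}.$$
When $1+\lambda p>0$, this region is a triangle of area $2p/(1+\lambda p)$. Put $B\doteq A_2+p/2$ and $B'\doteq A_3+q/2$. We obtain
$$\frac1B\ge\frac1{2p}+\frac\lambda2,\qquad\frac1{B'}\ge\frac1{2q}-\frac\lambda2.$$
The first inequality is trivial when $1+\lambda p\le0$, and the second follows by reflecting $t$. Adding them gives
$$\frac1B+\frac1{B'}\ge\frac{p+q}{2pq}\ge\frac2{p+q}.$$

Let $H(a,b)\doteq ab/(a+b)$, so that $H(B,B')\le(p+q)/2$. Both partial derivatives of $H$ lie in $[0,1]$. Therefore
$$v(1-v)=H(A_1+A_2,\,A_3+A_4)\le H(B,B')+\Big(A_1-\frac p2\Big)+\Big(A_4-\frac q2\Big)\le A_1+A_4.$$

**Sharpness.** For $|\lambda|<1$, take the uniform law on the triangle $\{|t|\le1-s,\ s\ge-1+\lambda t\}$. The section $t=0$ has centroid $0$. The two sides have areas $2/(1\pm\lambda)$, so $v=(1-\lambda)/2$. The part with $s\ge0$ has area $1$, hence mass $(1-\lambda^2)/4=v(1-v)$. ∎

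### A.2 Proof of Theorem 6

Write $\mu=\mu_y$. For $w\ne0$, let $q_v(w)$ be the value that $w^\top X$ exceeds with probability $v$, and set $q_v(0)=0$. A point $c$ has depth at least $v$ if and only if $w^\top c\le q_v(w)$ for all $w$. Let $S$ be a $u$-slab and put $v_i=\mu(Z>z_i)$.

**General case.** Every section $\{Z=z\}$ with $z_2<z<z_1$ cuts off a mass in $[u,\frac12]$. By Theorem 5, $\mathbb E[w^\top X\mid Z=z]\le q_{u(1-u)}(w)$. Averaging over $z$ gives the same bound for $w^\top c_S$.

**Symmetric case.** Place the center at the origin. The floating body theorem states that $q_v$ is then convex for every $v\le\frac12$ (Meyer and Reisner, 1991; Bobkov, 2010).

The function $C_v(w)\doteq\int_0^vq_a(w)\,da$ is the support function of the compact convex set
$$\{\mathbb E[\chi(X)X]\mid0\le\chi\le1,\ \mathbb E\chi(X)=v\}.$$
For $w\neq0$, the maximizer is the indicator of $\{w^\top X>q_v(w)\}$, and it is unique up to null sets. So $C_v$ is differentiable at $w$, with gradient $\mathbb E[X;\,w^\top X>q_v(w)]$.

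Let $\Phi\doteq C_{v_2}-C_{v_1}=\int_{v_1}^{v_2}q_a\,da$. It is convex and positively homogeneous, and its gradient at the slope of $Z$ is $(v_2-v_1)c_S$. Hence, for every $w$,
$$(v_2-v_1)\,w^\top c_S\le\Phi(w)\le(v_2-v_1)\,q_u(w).$$

**Error rates.** Let $\psi_y(r_y(f))<u<\frac12$. If $yf(c_S)<0$ for some $u$-slab $S$, the depth bound gives $r_y(f)\ge D_y(u)>r_y(f)$, a contradiction. Thus $\bar r_y(f)\le\psi_y(r_y(f))$. The lower bound is Lemma 4. ∎

## B Proofs of Finite-sample Guarantees

We use four standard facts about a real log-concave variable $V$ with mean $m$ and standard deviation $\sigma$ (Lovász and Vempala, 2007, Sec. 5).

- (F1) Its density is at most $1/\sigma$.
- (F2) Each side of $m$ has probability at least $1/e$.
- (F3) $\mathbb P(|V-m|>t\sigma)\le e^{1-t}$.
- (F4) The function $t\mapsto\mathbb P(V>t)$ is log-concave.

We also need
$$\mathbb P(|V|\le\gamma\|V\|_{L^2})\le4\sqrt\gamma.\tag{3}$$
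To see this, assume $\|V\|_{L^2}=1$ and $\gamma<1/16$. If $\sigma\ge\sqrt\gamma/2$, use (F1). Otherwise $|m|>0.99$, and Chebyshev's inequality bounds the probability by $\gamma$.

### B.1 Fluctuations inside a Slab

**Lemma 11.** *Let $\mu$ be log-concave, $L\ge1$, and $0<\alpha\le L\tau$. Let $W$ be affine and non-constant, with $\mu(W>0)\le\alpha$. Suppose a slab $S$ has mass at least $\tau$ and its centroid has depth at least $\alpha+\tau$. Then $m\doteq-W(c_S)>0$, and the standard deviation $\sigma$ of $W$ given $S$ satisfies $\sigma\le30L\log(4L)\,m$.*

*Proof.* Put $G(t)=\mu(W>t)$. The depth assumption gives $G(-m)\ge\alpha+\tau>G(0)$, so $m>0$. By (F4), for $k\ge0$,
$$G(km)\le\alpha\Big(\frac{\alpha}{\alpha+\tau}\Big)^k\le L\tau\,e^{-k/(2L)}.$$
Given $S$, the variable $W$ is log-concave with mean $-m$. By (F1) and (F2), it exceeds $-m+\sigma/10$ with probability at least $1/e-1/10>1/4$. Hence $G(-m+\sigma/10)\ge\tau/4$.

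Write $-m+\sigma/10=km$. Either $k<0$, or the two bounds give $k\le2L\log(4L)$. In both cases $\sigma=10(k+1)m\le30L\log(4L)\,m$. ∎

### B.2 Analysis of One Run

**Lemma 12.** *Let $\mu_\pm$ be log-concave and $L\ge1$. Suppose $u_y\le L\tau_y$ and $u_y+3\tau_y\le\frac12$. Algorithm 1 can be run with $\widetilde O(dL^2/\tau_y)$ examples of class $y$ so that, with probability at least $1-\delta$:*

*(a) any returned certificate is valid;*

*(b) a classifier is returned, provided that some $f^*\in\mathcal F$ satisfies $r_y(f^*)+2\tau_y\le D_y(u_y)$ for both $y$.*

*Proof.* Put $\tau=\min_y\tau_y$, $T=\lceil Cd\log(dL/(\tau\delta))\rceil$ and $\delta'=\delta/(10T)$, where $C$ is a large constant. We use fewer than $10T$ events, each failing with conditional probability at most $\delta'$.

**Quantiles.** Each proposal is independent of the batches used in its round. By Chernoff bounds, $O(L\tau_y^{-1}\log(1/\delta'))$ examples ensure
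$$u_y\le\mu_y(Z>z_1)\le u_y+\tau_y,\qquad u_y+2\tau_y\le\mu_y(Z>z_2)\le u_y+3\tau_y.$$
If class $y$ passes, then $r_y(f_\theta)\le\mu_y(Z\ge0)\le u_y+3\tau_y$. This proves (a). If it fails, Step 3 averages over a $u_y$-slab of mass at least $\tau_y$, and
$$yf_\theta(\bar x)\le0.\tag{4}$$

**A reference classifier with a margin.** Fix $f^*$ as in (b), before any data are drawn. It is non-constant, since both of its rates are below $1$. Scale it so that $\max_y\|f^*\|_{L^2(\mu_y)}=1$, with the maximum attained at $y_0$. Define
$$\gamma\doteq\tau^2/32,\qquad f_{\theta^\circ}\doteq f^*-y_0\gamma,\qquad W_y\doteq\gamma-yf_{\theta^\circ}.$$
Then $W_y=-yf^*$ for $y\ne y_0$, and $W_{y_0}=2\gamma-y_0f^*$. By (3), for both $y$,
$$\mu_y(W_y>0)\le\alpha_y\doteq r_y(f^*)+\tau_y.$$
Also $\alpha_y+\tau_y\le D_y(u_y)\le L\tau_y$.

**Validity of cuts.** By Theorem 6, Lemma 11 applies to $W_y$ and the slab used in Step 3. By (F3) and Bernstein's inequality, the average of $k=O(L^2\log^2(4L)\log(1/\delta'))$ examples from that slab satisfies $W_y(\bar x)\le0$. That is,
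$$yf_{\theta^\circ}(\bar x)\ge\gamma.\tag{5}$$
A batch of $O(k/\tau_y)$ examples contains $k$ points of the slab. Over $T$ rounds this gives the stated sample size. Let $n$ be the total size of all batches.

**Normalization.** Take $n_0=O(d+\log(1/\delta'))$ pilot examples per class. By the $\varepsilon$-net theorem, they meet every halfspace of $\mu_y$-mass at least $1/4$. By (3) with $\gamma=1/64$, for each $\theta\ne0$ one of the two sets $\{\pm f_\theta>\|f_\theta\|_{L^2(\mu_y)}/64\}$ has such mass. Therefore
$$M\succeq2^{-12}\,\mathbb E_{\mu_y}[\tilde X\tilde X^\top],\qquad\text{so}\qquad\mathbb E_{\mu_y}\|\tilde X\|_{M^{-1}}^2\le2^{12}(d+1).$$
By Markov's inequality, all later examples satisfy $\|\tilde x\|_{M^{-1}}\le R_0\doteq64\sqrt{n(d+1)/\delta'}$. The same bound then holds for every $(\bar x,1)$. Since $\|f_{\theta^\circ}\|_{L^2(\mu_y)}\le2$, Markov's inequality also gives $\|\theta^\circ\|_M^2\le8n_0/\delta'$.

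**Termination.** Run the cutting-plane method with $\rho=\gamma/R_0$ and $R=1+\sqrt{8n_0/\delta'}$. By (5), every $\theta$ with $\|\theta-\theta^\circ\|_M\le\rho$ has $yf_\theta(\bar x)\ge0$. By (4), this whole ball survives every cut. So at most $O(d\log(dR/\rho))$ cuts can occur. The ratio $R/\rho$ is polynomial in $T,d,L,1/\tau,1/\delta$, so this number is less than $T$ when $C$ is large. ∎

### B.3 Proof of Theorem 7

Apply Lemma 12 with $L=2N+7$ and failure probability $\delta/L^2$ to each pair of levels. A union bound allows the runs to share batches. This proves (a).

For (b), we choose for each class a grid level $u$ with $D_y(u)\ge r+2\tau$, where $r=r_y(f)$ and $\tau=\tau_y$.

- If $\mu_y$ is symmetric, take the first multiple of $\tau$ that is at least $r+2\tau$. Then $u+3\tau\le r+6\tau\le\frac12$.
- Otherwise $\psi_y(r)\le\psi_y(\frac15)<0.28$. Take the first multiple of $\tau$ that is at least $\psi_y(r)+6\tau$. Then $u\le\psi_y(r)+7\tau<\frac13$. Since $D_y'\ge\frac13$ on $[0,\frac13]$, we get $D_y(u)\ge r+2\tau$.

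In both cases $u\le2r+7\tau\le L\tau$, so $u$ belongs to the grid. The corresponding run returns a certificate $u+3\tau\le\psi_y(r)+10\tau$. ∎

### B.4 Proof of Theorem 8

Take $\tau_+=\varepsilon/200$, $\tau_-=\tau_+/\kappa$ and $N=\lceil1/\tau_+\rceil$. Theorem 7 needs $\widetilde O(d/\varepsilon^3)$ positive examples and $\widetilde O(\kappa d/\varepsilon^3)$ negative ones. A sample of size $\widetilde O(d/(\pi\varepsilon^3))$ contains them with high probability. Output the listed classifier with the best certificate, or any classifier if the list is empty.

The rates are continuous on the unit sphere of parameters, so $\mathcal U^\dagger$ is attained. Let $(a,b)$ be the rates of a maximizer, and put $x=\kappa b/(1+\kappa b)$. Then
$$1-\mathcal U^\dagger=a+(1-a)x.$$
In case (i), $a\le\frac15$ and $\kappa b\le\frac14$. In cases (ii) and (iii), $a\le\frac12-\varepsilon$ and $\kappa b\le1-2\varepsilon$. So Theorem 7 (b) applies in all three cases.

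For $r\le\frac15$ we have $\psi_y(r)\le r+2r^2$. Indeed, in the asymmetric case $\psi=r+\psi^2$ and $\psi=r/(1-\psi)\le r/0.72$. Moreover, for $a',b'\ge0$,
$$\Psi(a,b)-\Psi(a+a',b+b')\le a'+\frac{(1-a)\kappa b'}{(1+\kappa b)^2}.$$
It follows that
$$\mathcal U^\dagger-\mathcal U(\hat f)\le2a^2+\frac2\kappa(1-a)x^2+20\tau_+.$$
The first term is absent if $\mu_+$ is symmetric, and the second is absent if $\mu_-$ is symmetric. This proves (ii). It also proves (iii), since $x\le\frac12$.

In case (i), $2/\kappa\le2(1-a)$. The first two terms therefore sum to at most $2a^2+2(1-a)^2x^2\le2(1-\mathcal U^\dagger)^2$. ∎

## C Proof of Robustness

We use the following estimator, with absolute constants $c_1,C_1$. Let $\epsilon_0\le c_1/\log(2d)$. Suppose we can sample from a law within total variation distance $\epsilon_0$ of a log-concave law with mean $m$ and covariance $\Sigma$. Then $\mathrm{poly}(d,1/\epsilon_0,1/\delta')$ samples and time suffice to find, with probability $1-\delta'$, estimates satisfying
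$$\|\Sigma^{-1/2}(\hat m-m)\|\le C_1\sqrt{\epsilon_0},\qquad\Sigma/C_1\preceq\hat\Sigma\preceq C_1\Sigma.\tag{6}$$

This is the degree-four case of the estimator of Kothari et al. (2018). It applies when $\mathbb E(w^\top X)^4\le K\|w\|^4$ has a sum-of-squares proof in isotropic position and $K\epsilon_0$ is small. The Poincaré inequality gives
$$\mathbb E(X^\top AX)^2\le(\operatorname{tr}A)^2+4C_P\|A\|_F^2$$
for all symmetric $A$. This is an inequality between quadratic forms in $A$, so substituting $A=ww^\top$ gives such a proof with $K=1+4C_P$. Finally, $C_P=O(\log(2d))$ for isotropic log-concave laws (Klartag, 2023).

*Proof of Theorem 9.* Set $\epsilon_0=c_2/(\log(2d)+L^2\log^2(4L))$, with $L=2N+7$ and $c_2$ small. For large $C$, the hypothesis gives $2\zeta_y/\tau_y\le\epsilon_0$. We make three changes in the proof of Lemma 12.

**Quantiles.** Contamination changes each tail probability by at most $\zeta_y\le\tau_y/8$. The quantile bounds therefore hold for $\mu_y$ with $O(\tau_y^{-2}\log(1/\delta'))$ examples.

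**Cuts.** Let $\bar x$ be the estimate (6) of the slab centroid. Conditioned on the slab, the observed and clean laws are within $2\zeta_y/\tau_y\le\epsilon_0$. Hence, for every affine $V$,
$$|V(\bar x)-V(c_S)|\le C_1\sqrt{\epsilon_0}\;\mathrm{sd}(V\mid S).$$
Taking $V=W_y$ and using Lemma 11 gives (5). By (F1) and (F2), $Z(c_S)-z_2\ge\mathrm{sd}(Z\mid S)/e$. So taking $V=Z$ gives (4), which is immediate for constant proposals.

**Normalization.** Apply (6) to each whole class. For $\theta$ with slope $w$, define
$$\theta^\top M\theta\doteq\sum_y\big(f_\theta(\hat m_y)^2+w^\top\hat\Sigma_yw\big).$$
This is within a constant factor of $\sum_y\|f_\theta\|^2_{L^2(\mu_y)}$, so $\|\theta^\circ\|_M=O(1)$. The slab has mass at least $\tau_y$, so $|f_\theta(\bar x)|\le2\tau_y^{-1/2}\|f_\theta\|_{L^2(\mu_y)}$ for all $\theta$. Thus $\|(\bar x,1)\|_{M^{-1}}=O(\tau_y^{-1/2})$.

The termination argument and App. B.3 are unchanged. ∎

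## D Proof of Hardness

We prove Theorem 10 in dimension $d+1$, with coordinates $(t,s)\in\mathbb R\times\mathbb R^d$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Let $d^{-k}\le h\le1/20$, where $k$ is fixed and $d$ is large.

### D.1 Null Distribution

Define
$$G(t)=\begin{cases}e^{-t^2/(2h)}&0\le t\le h,\\ e^{h/2-t}&h<t\le h+1,\\0&\text{otherwise,}\end{cases}\qquad I\doteq\int_h^{h+1}G\ge0.6.$$
For part (i), let $G_+=G$. For part (ii), let $G_+(t)=G(|t|)$. Put $P=\int G_+\le2$ and $J=I/P$. Then $J\ge1-2h$ in part (i), and $J\ge\frac12-h$ in part (ii).

Let $G_-$ equal $G$ on $[0,h]$, equal $1$ on $[-\ell,0]$, equal $G(-\ell-t)$ on $[-\ell-h,-\ell]$, and vanish elsewhere. Choose $\ell$ so that $\int G_-=\kappa I$. Then $\ell\ge1.2-2h\ge h+1$.

The null classes have densities $G_+(t)\varphi(s)/P$ and $G_-(t)\varphi(s)/(\kappa I)$. Both are log-concave. The negative class is symmetric, and in part (ii) so is the positive class.

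Suppose more generally that the positive density is $F(t,s)\varphi(s)/P$. Any classifier with positive region $H$ then satisfies
$$\big(1+\kappa\mu_-(H)\big)(\mathcal U-J)=\frac1P\Big(\int_H(F-G_-)\varphi-I\Big).\tag{7}$$
In the null case $F=G_+$. We have $G_+\le G_-$ for $t\le h$, and $G_-=0$ for $t>h$. So the right side of (7) is at most zero, and **every classifier has $\mathcal U\le J$**.

### D.2 Planted Distribution

Let $b(t)=\big(4t(h-t)/h^2\big)^3$ on $[0,h]$, and $b=0$ elsewhere. This function is $C^2$, and $b(h/2)=1$. For a small absolute constant $c_0$, put
$$\omega=\frac dh,\qquad\lambda=\frac{c_0h}{d^2},\qquad\Delta(t,s)=\lambda\,b(t)\sin\!\big(\omega(t-h/2)+6\sqrt d\,\nu^\top s\big).$$
Let $F=G_++\Delta$ in part (i). In part (ii), let $F(t,s)=G_+(t)+\Delta(t,s)+\Delta(-t,-s)$, which is even. The negative class is unchanged. Since $\Delta\varphi$ is odd about $(h/2,0)$, the function $F\varphi/P$ is a probability density.

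**Log-concavity.** On the strip $0<t<h$, use the variables $(t/\sqrt h,s)$. There $\log(G\varphi)$ has Hessian $-\mathrm{Id}$. For $j\le2$, the $j$th derivative of $\Delta/G$ has operator norm $O(\lambda(d/\sqrt h)^j)$. So $\log(1+\Delta/G)$ has Hessian of norm $O(\lambda d^2/h)=O(c_0)$, which is below $1$ for small $c_0$.

Thus $\log(F\varphi)$ is concave on this strip, and on its mirror image in part (ii). It is unchanged elsewhere and is $C^1$ on the interior of its support. Hence it is concave.

**Sampling.** Given a continuous LWE sample $(s,A)$, draw $t$ with density proportional to $G$. Accept $(t,s)$ with probability
$$\frac12\Big(1+\sqrt e\,\lambda\,\frac{b(t)}{G(t)}\,\mathrm{Im}\big(e^{\mathrm i\omega(t-h/2)}A\big)\Big).$$
In part (ii), also multiply the accepted point by a random sign. We have $\mathbb E e^{\mathrm iE}=e^{-1/2}$, while $\mathbb E[A\mid s]=0$ in the null case. So accepted points follow the planted positive law in the planted case and the null positive law in the null case. The acceptance probability is $1/2$ in both. Negative examples are sampled directly.

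### D.3 Advantage of the Hidden Halfspace

Let $H=\{t>t_0(s)\}$, where $t_0(s)=h/2-6\sqrt d\,\nu^\top s/\omega$. Then $t_0\sim\mathcal N(h/2,\,36h^2/d)$ and $\Delta=\lambda b(t)\sin(\omega(t-t_0))$. The bracket on the right of (7) equals $\mathbb E_s\Lambda$, where
$$\Lambda\doteq\int_{t_0}^\infty(F-G_-)\,dt-I.$$

If $t_0\in[0,h]$, two integrations by parts give
$$\Lambda=\lambda\int_{t_0}^hb(t)\sin(\omega(t-t_0))\,dt=\frac{\lambda b(t_0)}\omega-\frac\lambda{\omega^2}\int_{t_0}^hb''(t)\sin(\omega(t-t_0))\,dt.$$
Since $\int|b''|=O(1/h)$, this equals $\frac{c_0h^2}{d^3}\big(b(t_0)+O(1/d)\big)$.

If $t_0\notin[0,h]$, then $|F-G_-|\le2$ gives $\Lambda\ge-2|t_0-h|\ge-4|t_0-h/2|$. By the Gaussian tail bound, this event lowers $\mathbb E\Lambda$ by at most $4he^{-d/288}$.

As $d\to\infty$, we have $\mathbb Eb(t_0)\to1$, uniformly in $h$. Since $h\ge d^{-k}$, it follows that $\mathbb E\Lambda\ge c_0h^2/(2d^3)$ for large $d$. By (7), in the planted case,
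$$\mathcal U^\dagger\ge J+g,\qquad g\doteq\frac{c_0h^2}{4(1+\kappa)d^3}.$$

### D.4 Proof of Theorem 10

For part (i), take $h=d^{-4/\xi}$. In the planted case $\mathcal U^\dagger\ge1-2h\ge\frac45$, and
$$C(1-\mathcal U^\dagger)^{2+\xi}\le C(2h)^{2+\xi}=O(h^2/d^4)=o(g).$$
For part (ii), take a constant $h\le\min\{\frac1{20},\frac12-J_0\}$. Both classes are then symmetric, and $\mathcal U^\dagger\ge J_0$.

In either part, run the supposed learner with $\varepsilon=g/4$, which is inverse polynomial in $d$. In the planted case, its output has utility at least $J+g/2$ with probability $2/3$. In the null case, its utility is at most $J$. Polynomially many fresh examples estimate this utility to within $g/8$. This distinguishes the two cases with constant advantage, contradicting the assumption. ∎
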